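# ON KOLMOGOROV'S INEQUALITY FOR U-STATISTICS OF NON-IDENTICALLY DISTRIBUTED VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT :** Kolmogorov's exponential inequality, which controls all deviations after time $n$ at once, is known for means of independent variables and for U-statistics of iid variables. We ask whether it holds for U-statistics with a sub-Gaussian kernel of degree $m$, based on independent variables having up to $r$ different distributions. Hoeffding's exponent always survives, but the constant one in front of it fails unless $m=1$ or $r=1$. With no restriction on the distributions, the best constant has exact order $m/\log m$. For $m,r\ge2$ and $n\ge 2m$, it equals $\sqrt{m\min(m,r)}$ up to powers of $\log m$. We also find, to first order, the worst-case sample size in the corresponding strong law.

*Key words and phrases :* Finner's inequality; martingale; maximal inequalities; strong law; U-statistics.

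*AMS (2020) Subject Classification :* Primary 60E15; Secondary 60F15, 60G42.

## 1. INTRODUCTION

Let $\bar X_k$ be the frequency of successes in $k$ Bernoulli trials with success probability $p$. An inequality of Kolmogorov (1963), as sharpened by Young, Seaman and Marco (1987), bounds $P\{\sup_{k\ge n}(\bar X_k-p)\ge\varepsilon\}$ by $\exp(-2n\varepsilon^2)$. This is also Hoeffding's bound for the single time $k=n$, so the supremum costs nothing. Chandra and Ghosal (1997) carried this phenomenon in two directions. A forward martingale gives it for means of independent random variables (rvs) with different distributions, and a reverse martingale gives it for U-statistics of exchangeable rvs. Here we ask *whether the two extensions can be made together*.

Throughout, $X_1,X_2,\ldots$ are independent rvs in a measurable space and $h$ is a symmetric kernel of degree $m$. Let $\mathcal I_k$ be the class of $m$-subsets of $\{1,\ldots,k\}$, and put

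$$h_I=h(X_i:i\in I),\qquad U_k=\binom km^{-1}\sum_{I\in\mathcal I_k}h_I,\qquad Z_k=U_k-EU_k .$$

A rv $Y$ is called SG($v$) if $E\exp[t(Y-EY)]\le\exp(vt^2/2)$ for all real $t$. The kernel is called SG($\sigma^2$) if every $h_I$ is; for example, a kernel with values in $[0,1]$ is SG($1/4$). For such a kernel, $n\ge m$ and $\varepsilon>0$, write

$$P_n(\varepsilon)=P\{Z_k\ge\varepsilon\text{ for some }k\ge n\},\qquad R=\frac{n\varepsilon^2}{2m\sigma^2}.$$

Whatever the distributions of the $X_i$,

$$P\{Z_n\ge\varepsilon\}\le e^{-R}.\tag{1.1}$$

This goes back to Hoeffding (1963), with $\lfloor n/m\rfloor$ in place of $n/m$; see Wang, Guo and Ramon (2017) for the removal of the integer part. Our question is for which $K$ one has

$$P_n(\varepsilon)\le Ke^{-R}.\tag{1.2}$$

The arguments of Chandra and Ghosal give $K=1$ if $m=1$ or if the $X_i$ are iid. For later work on means, see Howard, Ramdas, McAuliffe and Sekhon (2020) and Giuliano Antonini, Kruglov and Volodin (2023). The time-uniform results for U-statistics of Christofides (1994), Manole and Ramdas (2023), Chugg, Wang and Ramdas (2023) and Cai, Hu and Li (2026) concern identically distributed observations. Mavrikiou (2008) treats weighted U-statistics with Bernoulli kernels. The inequalities of Giné, Latała and Zinn (2000) allow different distributions, but are for a fixed sample size. In general neither of the two martingales is available. Summing (1.1) over $k$ gives the factor $1+n/R=1+2m\sigma^2/\varepsilon^2$, which is unbounded as $\varepsilon\to0$.

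In Section 2 we replace this factor by $1+(m-1)/R$, and show that the best $K$ has order $m/\log m$. In Section 3 we obtain a smaller constant when $n\ge2m$ and only a few different distributions occur. Section 4 shows that this constant is right up to logarithms. It also treats, for U-statistics, the sample size problem recalled in Remark 2.2 of Chandra and Ghosal. For small $\varepsilon$ and a fixed confidence level, $O(m\sigma^2/\varepsilon^2)$ iid observations suffice in the strong law, whereas a single change of distribution can raise this number to order $m(\log m)\sigma^2/\varepsilon^2$.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Our upper bounds are continuous in $\varepsilon$, so they hold for $P\{\sup_{k\ge n}Z_k\ge\varepsilon\}$ as well.

## 2. MAIN RESULTS

We use the following inequality of Finner (1992). Let finitely many rvs $Y_I\ge0$ be given, each a function of $(X_i)_{i\in I}$ for a nonempty finite set $I$. If $w_I\ge0$ and $\sum_{I\ni i}w_I\le1$ for every $i$, then

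$$E\prod_IY_I^{w_I}\le\prod_I(EY_I)^{w_I}.\tag{2.1}$$

The next lemma is a standard consequence; compare Janson (2004) and Wang, Guo and Ramon (2017).

**LEMMA 2.1.** *For $I\in\mathcal I_k$, let $g_I$ be a centred SG($v$) function of $(X_i)_{i\in I}$. Let the real numbers $w_I$ satisfy $\sum_I|w_I|\le A$, and $\sum_{I\ni i}|w_I|\le B$ for every $i$. Then $\sum_Iw_Ig_I$ is SG($ABv$).*

*Proof.* Apply (2.1) to $Y_I=\exp[tB\,\mathrm{sgn}(w_I)g_I]$ with the exponents $|w_I|/B$. **Q.E.D.**

In particular, $Z_k$ is SG($m\sigma^2/k$) for an SG($\sigma^2$) kernel, and (1.1) follows. In the next theorem, $h_I$ may be any function of $(X_i)_{i\in I}$, possibly a different one for each $I$.

**THEOREM 2.1.** *Let $t>0$ be such that $M_I=E\exp(th_I)$ is finite for all $I$, and put*

$$\pi_k=\prod_{I\in\mathcal I_k}M_I^{1/\binom{k-1}{m-1}}.$$

*If $n\ge m$ and $\{\beta_k\}$ is a nonincreasing sequence with $\pi_k\le\beta_k$ for all $k\ge n$, then*

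$$P\{U_k\ge0\text{ for some }k\ge n\}\le\beta_n+(m-1)\sum_{k\ge n}\frac{\beta_{k+1}}k.\tag{2.2}$$

*Proof.* Let $\mathcal F_k=\sigma(X_1,\ldots,X_k)$, and set

$$Y_I=\frac{\exp(th_I)}{M_I},\qquad Q_k=\prod_{I\in\mathcal I_k}Y_I^{1/\binom{k-1}{m-1}},\qquad\theta_k=\frac{m-1}k .$$

By (2.1), $EQ_k\le1$. Also, $U_k\ge0$ if and only if $\pi_kQ_k\ge1$.

Suppose that $m\ge2$, and let $J$ range over the $(m-1)$-subsets of $\{1,\ldots,k\}$. Since $\binom{k-1}{m-1}=(1-\theta_k)\binom k{m-1}$,

$$Q_{k+1}=Q_k^{1-\theta_k}\prod_JY_{J\cup\{k+1\}}^{1/\binom k{m-1}}.$$

The rv $W_J=E(Y_{J\cup\{k+1\}}\mid\mathcal F_k)$ is a function of $(X_i)_{i\in J}$ with mean one. Each $i\le k$ lies in $\binom{k-1}{m-2}=\theta_k\binom k{m-1}$ of the sets $J$. Hence, by (2.1),

$$Q_k':=\prod_JW_J^{1/\binom{k-1}{m-2}}\quad\text{satisfies}\quad EQ_k'\le1 .$$

The conditional Hölder inequality, followed by the inequality of the arithmetic and geometric means, gives

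$$E(Q_{k+1}\mid\mathcal F_k)\le Q_k^{1-\theta_k}(Q'_k)^{\theta_k}\le Q_k+\theta_kQ_k'.\tag{2.3}$$

For $m=1$, $\{Q_k\}$ is a martingale and (2.3) holds with $Q_k'=1$. In either case,

$$\beta_kQ_k-\sum_{j=n}^{k-1}\beta_{j+1}\theta_jQ_j',\qquad k\ge n,$$

is a supermartingale. Let $\tau$ be the first $k\ge n$ with $U_k\ge0$. By optional stopping, for any $n'>n$,

$$P\{\tau\le n'\}\le E(\beta_{\tau\wedge n'}Q_{\tau\wedge n'})\le\beta_n+\sum_{j\ge n}\beta_{j+1}\theta_j .$$

Letting $n'\to\infty$ gives (2.2). **Q.E.D.**

*Remark 2.1.* For $m=1$ and $\beta_k=\sup_{j\ge k}\pi_j$, this is Theorem 2.1 of Chandra and Ghosal (1997). Relation (2.3) says that $\{Q_k\}$ is an almost supermartingale in the sense of Robbins and Siegmund (1971). The splitting of the exponents into $1-\theta_k$ and $\theta_k$ also occurs in Ai, Chen, Kuželka and Wang (2026), who treat a sample of fixed size drawn without replacement.

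**THEOREM 2.2.** *Let $n\ge m$ and $\varepsilon>0$.*

*(a) If the kernel is SG($\sigma^2$), then*

$$P_n(\varepsilon)\le\Big(1+\frac{m-1}R\Big)e^{-R}.\tag{2.4}$$

*(b) Let $0\le h\le1$, $0<p<p+\varepsilon<1$, and $EU_k\le p$ for all $k\ge n$. Then $P\{U_k\ge p+\varepsilon\text{ for some }k\ge n\}$ is at most the right hand side of (2.4) with $R$ replaced by $nL(p,\varepsilon)/m$, where*

$$L(p,\varepsilon)=(p+\varepsilon)\log\frac{p+\varepsilon}p+(1-p-\varepsilon)\log\frac{1-p-\varepsilon}{1-p}.$$

*Proof.* (a) Apply Theorem 2.1 to $h_I-Eh_I-\varepsilon$ with $t=\varepsilon/\sigma^2$. The exponents in $\pi_k$ add up to $k/m$, so we may take $\beta_k=e^{-kR/n}$. Then

$$\sum_{k\ge n}\frac{\beta_{k+1}}k\le\frac{e^{-R}}{n(e^{R/n}-1)}\le\frac{e^{-R}}R.$$

(b) Apply Theorem 2.1 to $h_I-p-\varepsilon$. Since $E\exp(th_I)\le1+(e^t-1)Eh_I$, the inequality of the means gives

$$\pi_k\le\big[e^{-t(p+\varepsilon)}(1-p+pe^t)\big]^{k/m}.$$

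The minimum of the bracket over $t>0$ is $e^{-L(p,\varepsilon)}$. Now sum as in (a). **Q.E.D.**

**COROLLARY 2.1.** *Let $K_m$ be the least $K$ such that (1.2) holds for all $n\ge m$, all $\varepsilon,\sigma>0$, all independent sequences and all SG($\sigma^2$) kernels of degree $m$. Then $K_m\le\max(e,m)$ and, as $m\to\infty$,*

$$\Big(\frac1{2e}+o(1)\Big)\frac m{\log m}\le K_m\le(1+o(1))\frac m{\log m}.$$

*Proof.* By (2.4), $e^RP_n(\varepsilon)\le\min\{e^R,1+(m-1)/R\}$. The two upper bounds follow on splitting the range of $R$ at $1$ and at $\log(m/\log m)$, respectively.

A Bernoulli rv with mean $p<1/2$ is SG($v$) with $v=(1-2p)/[2\log((1-p)/p)]$; see Kearns and Saul (1998) and Berend and Kontorovich (2013). Since $-\log(1-p)\le2p\log2\le2p\log(1/p)$, it follows that

$$\text{a Bernoulli rv with mean }p<1/2\text{ is SG}\big(1/[2\log(1/p)]\big).\tag{2.5}$$

Let $m$ be large, let the $\xi_i$ be iid Bernoulli with mean $1/m$, and take $X_i=(i,\xi_i)$ and $h_I=\xi_{\max I}$. Put

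$$n=m,\qquad\sigma^2=\delta=\frac1{2\log m},\qquad\varepsilon=1-\delta-\frac1m .$$

If $m\le k\le(1+\delta)m$ and $\xi_k=1$, then $U_k\ge m/k\ge1-\delta$, so that $Z_k\ge\varepsilon$. There are at least $\delta m$ such $k$, whence $P_n(\varepsilon)\ge1-e^{-\delta}$. On the other hand,

$$e^R=m^{\varepsilon^2}\ge m^{1-2\delta-2/m}=(1+o(1))\,m/e .$$

Multiplying these two estimates gives the lower bound. **Q.E.D.**

## 3. The Case of Finitely Many Distributions

The bound (2.4) takes no account of repetitions among the distributions. To exploit them, we argue in reverse time.

**THEOREM 3.1.** *Suppose that the $X_i$ have at most $r<\infty$ different distributions, occurring in any order. If the kernel is SG($\sigma^2$), $n\ge2m$ and $\varepsilon>0$, then*

$$P_n(\varepsilon)\le C\big(\sqrt{mr}+Rr\log(2m)\big)e^{-R}\tag{3.1}$$

*and*

$$P_n(\varepsilon)\le C\sqrt{mr\log(2m)}\;e^{-R}.\tag{3.2}$$

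*Proof.* Inequality (3.2) follows from (3.1) when $R^2\le m/(r\log(2m))$, and from (2.4) otherwise. In proving (3.1), we may assume that $\sigma=1$ and $R\ge12$. Put $g_I=h_I-Eh_I$.

*Step 1: the reverse drift.* Fix $k>n$. Consider the group of permutations of $\{1,\ldots,k\}$ which send each index to one carrying the same distribution. Let $\mathcal G_k$ be the σ-field of events determined by $(X_i)_{i\ge1}$ and invariant under this group. Such σ-fields are familiar from the theory of multi-sample U-statistics; see Christofides and Serfling (1990). The rvs $Z_j$, $j\ge k$, are $\mathcal G_k$-measurable, and conditioning on $\mathcal G_k$ amounts to averaging over the group.

Let $\Gamma$ be the set of $i\le k$ such that $X_i$ is distributed as $X_k$. Write $b=b_k=|\Gamma|$ and $y_I=|I\cap\Gamma|$. Under the averaging, the index left out of $Z_{k-1}$ is uniform on $\Gamma$, and it avoids $I$ with probability $1-y_I/b$. Since $\binom{k-1}m=(1-m/k)\binom km$, we obtain

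$$E(Z_{k-1}\mid\mathcal G_k)=Z_k+D_k,\tag{3.3}$$

where

$$D_k=\binom km^{-1}\sum_{I\in\mathcal I_k}s_Ig_I,\qquad s_I=\frac{m/k-y_I/b}{1-m/k}.$$

Let $\mathbf E$ denote the average over $I\in\mathcal I_k$, and $\mathbf E_i$ the average over those $I$ which contain $i$. Under $\mathbf E$, $y_I$ is hypergeometric with mean $bm/k$. Under $\mathbf E_i$ there are two cases.

- If $i\in\Gamma$, then $y_I-1$ is hypergeometric with mean $(b-1)(m-1)/(k-1)$, and $\mathbf E_is=-(k-b)/[b(k-1)]$.
- If $i\notin\Gamma$, then $y_I$ is hypergeometric with mean $b(m-1)/(k-1)$, and $\mathbf E_is=1/(k-1)\le1/b$.

All three means are at most $bm/k$, and a hypergeometric variance does not exceed the mean. Also $1-m/k\ge1/2$. With $d=2\sqrt{m/(bk)}$, it follows that

$$\mathbf Es=0,\qquad\mathbf Es^2\le d^2,\qquad|\mathbf E_is|\le b^{-1},\qquad\mathbf E_is^2\le d^2+b^{-2}.\tag{3.4}$$

*Step 2: a step against the drift.* Put

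$$a_k=\sqrt R\,d+R\min(d,2/b),\qquad Z_k'=Z_k-D_k/a_k .$$

We claim that

$$Z_k'\text{ is SG}(v_k),\qquad v_k=\frac mk\Big(1+\frac2R\Big)^2.\tag{3.5}$$

Suppose first that $d\le2/b$. Since $s_I\le2m/k$, we have $\mathbf E|s|=2\mathbf Es^+\le4m/k=bd^2$. By (3.4), $\mathbf E_i|s|\le\sqrt5/b$. Lemma 2.1, with $A=bd^2$ and $B=\sqrt5\,m/(bk)$, shows that $D_k$ is SG($4d^2m/k$). By Hölder's inequality, the sum of an SG($v$) rv and an SG($v'$) rv is SG($(\sqrt v+\sqrt{v'})^2$). As $Z_k$ is SG($m/k$) and $a_k\ge Rd$, (3.5) follows.

Suppose next that $d>2/b$, so that $a_k\ge\sqrt R\,d$ and $a_k\ge2R/b$. The inequality $|1-x|\le1-x+x^2/2$ and (3.4) give

$$\mathbf E\Big|1-\frac s{a_k}\Big|\le1+\frac1{2R},\qquad\mathbf E_i\Big|1-\frac s{a_k}\Big|\le1+\frac1{2R}+\frac1{2R}+\frac1{8R^2}.$$

Both bounds are at most $1+2/R$. Now (3.5) follows from Lemma 2.1 with the weights $\binom km^{-1}(1-s_I/a_k)$.

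*Step 3: a maximal inequality.* Let $\varepsilon'=\varepsilon(1-1/R)$ and $\psi(z)=(z-\varepsilon')^+$. We have $(1+a_k)Z_k=(Z_k+D_k)+a_kZ_k'$, and $\psi$ is convex and nonnegative. Hence, by (3.3) and Jensen's inequality,

$$\psi(Z_k)\le\psi(Z_k+D_k)+a_k\psi(Z_k')\le E(\psi(Z_{k-1})\mid\mathcal G_k)+a_k\psi(Z_k').\tag{3.6}$$

Fix $n'>n$. Let $A_k=\{\max_{k\le j\le n'}Z_j\ge\varepsilon\}$, which belongs to $\mathcal G_k$, and let $e_k=E(\psi(Z_k);A_k)$. On $A_{k-1}\setminus A_k$ we have $\psi(Z_{k-1})\ge\varepsilon/R$. Integrating (3.6) over $A_k$ therefore yields

$$\frac\varepsilon RP(A_{k-1}\setminus A_k)\le e_{k-1}-e_k+a_kE\psi(Z_k'),\qquad n<k\le n'.$$

Also $(\varepsilon/R)P(A_{n'})\le e_{n'}$. Adding these and letting $n'\to\infty$, we get

$$\frac\varepsilon RP_n(\varepsilon)\le E\psi(Z_n)+\sum_{k>n}a_kE\psi(Z_k').\tag{3.7}$$

If $Y$ is centred and SG($v_k$), then

$$E\psi(Y)\le\int_{\varepsilon'}^\infty e^{-x^2/(2v_k)}dx\le\frac{v_k}{\varepsilon'}\exp\Big(-\frac{\varepsilon'^2}{2v_k}\Big).$$

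For $k\ge n$ and $R\ge12$, we have $v_k/\varepsilon'\le\varepsilon/R$ and

$$\frac{\varepsilon'^2}{2v_k}=\frac{kR}n\Big(\frac{R-1}{R+2}\Big)^2\ge\frac kn(R-6)\ge R-6+\frac{(k-n)R}{2n}.$$

As $Z_n$ is SG($v_n$), (3.5) and (3.7) give

$$P_n(\varepsilon)\le e^{6-R}\Big(1+\sum_{j\ge1}a_{n+j}e^{-jR/(2n)}\Big).\tag{3.8}$$

*Step 4: summation.* For $k>n$ we have $a_k\le F(b_k)$, where

$$F(b)=2\sqrt{\frac{Rm}{nb}}+2R\min\Big(\sqrt{\frac m{nb}},\frac1b\Big)$$

is decreasing in $b>0$. Each positive integer occurs at most $r$ times among the $b_k$. Thus $\sum_{j\le l}a_{n+j}\le\sum_{j\le l}F(j/r)$ for every $l$. By partial summation, the series in (3.8) is at most

$$\sum_{j\ge1}F(j/r)e^{-jR/(2n)}\le\int_0^\infty F(x/r)e^{-xR/(2n)}dx .$$

The first term of $F$ contributes $2\sqrt{2\pi mr}$ to the integral. After the substitution $x=rnz/m$, the second contributes at most

$$2Rr\int_0^\infty\min(z^{-1/2},z^{-1})e^{-z/m}dz\le2Rr(3+\log m).$$

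This proves (3.1). **Q.E.D.**

*Remark 3.1.* If $r=1$, then $D_k=0$, and (3.3) is the classical reverse martingale property of U-statistics (Berk, 1966). Inequality (4.3) of Chandra and Ghosal (1997), together with Lemma 2.1, then gives

$$P_n(\varepsilon)\le\inf_{t\ge0}e^{-t\varepsilon}E\exp(tZ_n)\le e^{-R}.$$

## 4. The Best Constant and the Best Sample Size

*Definition 4.1.* Let $1\le r\le\infty$. Consider all independent sequences with at most $r$ different distributions, together with all SG($\sigma^2$) kernels of degree $m$. Let $K(m,r)$ be the least $K$ such that (1.2) holds throughout this class for all $n\ge2m$ and $\varepsilon,\sigma>0$. For a given $\sigma$, let $N(\varepsilon,\eta)$ be the least $n\ge m$ such that, throughout the class,

$$P\{|Z_k|<\varepsilon\text{ for all }k\ge n\}\ge1-\eta .$$

Let $N^*(\varepsilon,\eta)$ be the corresponding number for kernels with values in $[0,1]$. Finally, put

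$$\kappa=\sqrt{m\min(m,r)}.$$

**EXAMPLE 4.1.** Let $m\ge2$ and let $n\ge2m$ be odd. Let $X_1,\ldots,X_n$ be independent random signs with sum $S$, and let $X_i=0$ for $i>n$. Let $h$ be the sum of its arguments if none of them is zero, and minus that sum otherwise. Then $h_I$ is bounded, $Eh_I=0$ and

$$\binom kmU_k=\Big[2\binom{n-1}{m-1}-\binom{k-1}{m-1}\Big]S,\qquad k\ge n .$$

The bracket is positive for $k=n$ and negative for large $k$. Since $|S|\ge1$, we have $P_n(\varepsilon)=1$ for some $\varepsilon>0$. Hence $K(m,2)>1$.

The large lower bounds have a different source. If the observations carry labels, then $m$ of them, drawn at random from the first $k$, reveal the approximate value of $k$. A kernel can therefore use fresh randomness at each of many sample sizes close to $n$.

**LEMMA 4.1.** *Let $m,r\ge2$, $n\ge m$ and $0<\delta\le1/2$. There exist*

- *labels $\lambda_1,\lambda_2,\ldots$ taking at most $r$ values,*
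- *an integer $\nu$ with $\delta^2\kappa/140\le\nu\le\kappa$,*
- *integers $k_1,\ldots,k_\nu$ in $[n,(1+\delta)n]$, and*
- *a symmetric function $\phi$ of $m$ labels, with values in $\{1,\ldots,\nu\}$,*

*such that, for each $u$, the value $\phi_I:=\phi(\lambda_i:i\in I)$ equals $u$ for all but a fraction at most $\delta$ of the sets $I\in\mathcal I_{k_u}$. The sequence of labels changes value at most $r-1$ times.*

*Proof.* Put $T=4/\sqrt\delta$ and $G=\delta^2m/48=\delta m/(3T^2)$. If $G<1$, take constant labels, $\nu=1$ and $k_1=n$. Otherwise put

$$\rho=\min(r-1,\lfloor G\rfloor),\qquad\omega=\lfloor\sqrt{G/\rho}\rfloor,\qquad H=\lceil2n\omega^2T^2/m\rceil,\qquad\nu=\rho\omega .$$

Then $\frac12\sqrt{G\rho}\le\nu\le\sqrt{G\rho}$ and $\delta^2\min(m,r)/96\le\rho\le\min(m,r)$, which give the bounds on $\nu$. Also

$$\rho H\le3n\rho\omega^2T^2/m\le\delta n .$$

Let $\lambda_i=0$ for $i\le n$, and $\lambda_i=\min(\rho,\lceil(i-n)/H\rceil)$ for $i>n$.

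Identify the indices $u$ with the pairs $(j,l)$, $1\le j\le\rho$, $1\le l\le\omega$. Given $m$ labels, let $j$ be the largest of them and $y$ its multiplicity. Let $l$ be the integer nearest to $\sqrt y/T$, rounding halves up. Define $\phi=(j,l)$ if this is one of the above pairs, and $\phi=(1,1)$ otherwise.

Now fix $u=(j,l)$ and consider $k=n+(j-1)H+x$, $0\le x\le H$. For a uniformly chosen $I\in\mathcal I_k$, the number $y$ of indices in $I$ with label $j$ is hypergeometric with mean $\mu=mx/k$. As $x$ goes from $0$ to $H$, $\mu$ goes from $0$ to at least $\omega^2T^2$, in steps of at most one. Let $k_u$ be the first such $k$ with $\mu\ge l^2T^2$. At this $k$,

$$0\le\sqrt\mu-lT\le1\le T/4,\qquad\mathbf E(\sqrt y-\sqrt\mu)^2\le\mathbf E(y-\mu)^2/\mu\le1 .$$

By Chebyshev's inequality, $|\sqrt y-\sqrt\mu|<T/4$ except for a fraction at most $16/T^2=\delta$ of the sets $I$. For the remaining sets, $|\sqrt y/T-l|<1/2$. In particular $y>0$, so $j$ is the largest label in $I$, and $\phi_I=(j,l)$. **Q.E.D.**

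Let $f$ be a symmetric kernel of degree $m$ which is SG($\sigma^2$) for iid copies of a rv $\xi$. With $\xi_{iu}$ iid copies of $\xi$, define

$$X_i=(\lambda_i,\xi_{i1},\ldots,\xi_{i\nu}),\qquad h_I=f(\xi_{i\phi_I}:i\in I).\tag{4.1}$$

The $X_i$ are independent and have at most $r$ different distributions. The $h_I$ are the values of one symmetric kernel, and each of them has the same distribution as $f$.

**LEMMA 4.2.** *Let $V_k$ be the centred U-statistic with kernel $f$, based on $k$ iid copies of $\xi$. Let $\gamma>0$, and suppose that $P\{V_k\ge(1+\gamma)\varepsilon\}\ge q$ for $n\le k\le(1+\delta)n$. Then, in the model (4.1),*

$$P_n(\varepsilon)\ge1-e^{-\nu q}-\kappa\exp[-\gamma^2R/(2\delta)].\tag{4.2}$$

*Proof.* Let $V^{(u)}$ be the copy of $V_{k_u}$ formed from $\xi_{iu}$, $i\le k_u$. These $\nu$ rvs are independent, so with probability at least $1-e^{-\nu q}$ one of them reaches $(1+\gamma)\varepsilon$. Next,

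$$V^{(u)}-Z_{k_u}=\binom{k_u}m^{-1}\sum_{I\in\mathcal I_{k_u},\ \phi_I\ne u}\big[f(\xi_{iu}:i\in I)-h_I\big].$$

Each bracket is a difference of two independent copies of $f$, and so is centred and SG($2\sigma^2$). Lemma 2.1, with $A=\delta$ and $B=m/n$, gives

$$P\{V^{(u)}-Z_{k_u}\ge\gamma\varepsilon\}\le\exp[-\gamma^2R/(2\delta)].$$

Summing over the $\nu\le\kappa$ values of $u$ proves (4.2). **Q.E.D.**

**THEOREM 4.1.** *We have $K(m,r)\le1$ if and only if $m=1$ or $r=1$. For $m,r\ge2$,*

$$\frac{c\,\kappa}{(\log m)^2}\le K(m,r)\le C\kappa\sqrt{\log m}.\tag{4.3}$$

*Proof.* The first assertion follows from (2.4), Remark 3.1 and Example 4.1. The upper bound in (4.3) comes from (3.2) if $r\le m$, and from Corollary 2.1 if $r>m$.

Since $K(m,r)>1$, it suffices to prove the lower bound for $m\ge8$. Use (4.1) with $n=2m$ and $\delta=1/\log m$. Let $\xi$ be Bernoulli with mean $m^{-1/m}$, and let $f$ be the product of its arguments. Then $f$ is Bernoulli with mean $1/m$, so by (2.5) we may take $\sigma^2=1/(2\log m)$. With $\varepsilon=1-\delta-1/m$,

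$$e^R=m^{2\varepsilon^2}\ge m^{2-4\delta-4/m}\ge e^{-6}m^2 .$$

The events $\{\xi_{iu}=1\text{ for all }i\le k_u\}$, $1\le u\le\nu$, are independent. Each has probability at least $m^{-2(1+\delta)}=e^{-2}m^{-2}$. On the $u$-th event, $U_{k_u}\ge1-\delta$, that is, $Z_{k_u}\ge\varepsilon$. As $\nu\le m$,

$$P_n(\varepsilon)\ge1-\exp(-\nu e^{-2}m^{-2})\ge\tfrac12\nu e^{-2}m^{-2}.$$

Therefore $K(m,r)\ge e^{-8}\nu/2\ge c\,\kappa/(\log m)^2$. **Q.E.D.**

The examples used in Corollary 2.1 and Theorem 4.1 have $n$ comparable to $m$. The next theorem shows that the loss persists for arbitrarily small $\varepsilon$.

**THEOREM 4.2.** *Let $m,r\ge2$, $0<\eta\le1/2$ and $\Lambda=\log(\kappa/\eta)$.*

*(a) If $0<\varepsilon\le\sigma$, then*

$$\Big|\frac{\varepsilon^2}{2m\sigma^2}N(\varepsilon,\eta)-\Lambda\Big|\le C\log\Lambda.\tag{4.4}$$

*(b) If $0<\varepsilon\le1/10$ and $\Lambda\ge C$, then*

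$$\frac{m\Lambda}{400\,\varepsilon^2}\le N^*(\varepsilon,\eta)\le\frac{m\Lambda}{\varepsilon^2}.$$

*Proof.* Note that $\Lambda\ge\log4>1$ and $\log m\le2\Lambda$. For the lower bounds we shall use the following consequence of (4.2):

$$\text{if }\ \nu q\ge4\eta\ \text{ and }\ \gamma^2R/(2\delta)\ge2\Lambda,\ \text{ then }\ P_n(\varepsilon)>\eta.\tag{4.5}$$

Indeed, $1-e^{-4\eta}\ge1.7\eta$ for $\eta\le1/2$, while $\kappa e^{-2\Lambda}=\eta e^{-\Lambda}\le\eta/4$.

(a) We may take $\sigma=1$. Let $n$ be the least integer with $R\ge\log(2K(m,r)/\eta)$; then $n\ge2m$. Applying (1.2) to $h$ and $-h$ gives $N(\varepsilon,\eta)\le n$. A unit change in $n$ changes $R$ by at most $1/4$, so (4.3) gives $R\le\Lambda+C\log\Lambda$ for this $n$.

The lower bound in (4.4) is trivial for bounded $\Lambda$, so let $\Lambda$ be large. Let $n$ be the largest integer with $R\le\Lambda-5\log\Lambda$. Then $R\ge\Lambda/2$ and $n\ge m$. In Lemma 4.2, take $\xi$ standard normal and

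$$f=m^{-1/2}(\xi_1+\cdots+\xi_m),\qquad\gamma=1/\Lambda,\qquad\delta=\gamma^2/8 .$$

Here $V_k$ is $N(0,m/k)$, and $R(1+\gamma)^2(1+\delta)\le R+7$. The usual lower bound for the normal tail allows $q=c\Lambda^{-1/2}e^{-R}$. Since $\nu\ge c\,\kappa\Lambda^{-4}$, we have

$$\nu q\ge c\,\eta\Lambda^{1/2}\ge4\eta,\qquad\gamma^2R/(2\delta)=4R\ge2\Lambda .$$

By (4.5), $N(\varepsilon,\eta)>n$, which proves (a).

(b) The upper bound follows from (a) with $\sigma=1/2$. For the lower bound, we now have $R=2n\varepsilon^2/m$. Let $n$ be the largest integer with $R\le\Lambda/200$. For large $\Lambda$, we have $R\ge\Lambda/400\ge1$ and $n\ge m$. Take $\xi$ standard normal, $f$ the indicator of $\{\xi_1+\cdots+\xi_m>0\}$, $\gamma=1$ and $\delta=1/1600$.

Fix $k\in[n,2n]$, and let $\tilde P$ be the law under which $\xi_1,\ldots,\xi_k$ are iid $N(10\varepsilon/\sqrt m,1)$. Under $\tilde P$, the mean of $f$ is $\Phi(10\varepsilon)\ge\frac12+3\varepsilon$, where $\Phi$ is the standard normal distribution function. So (1.1), applied to $-f$, gives $\tilde P\{V_k\ge2\varepsilon\}\ge1-e^{-R}\ge\frac12$. Moreover,

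$$E(d\tilde P/dP)^2=\exp(100k\varepsilon^2/m)\le e^{100R}.$$

By the Cauchy–Schwarz inequality, we may take $q=\frac14e^{-100R}$. Then $\nu q\ge c\,\eta e^{\Lambda/2}\ge4\eta$ and $\gamma^2R/(2\delta)=800R\ge2\Lambda$. By (4.5), $N^*(\varepsilon,\eta)>n$. **Q.E.D.**

*Remark 4.1.* Fix $\eta\le1/2$ and let $\varepsilon\le\sigma$. For iid observations, Remark 3.1 gives $N(\varepsilon,\eta)\le\lceil2m\sigma^2\varepsilon^{-2}\log(2/\eta)\rceil$. By (4.4), as $m\to\infty$,

$$N(\varepsilon,\eta)\sim\frac{\sigma^2m\log m}{\varepsilon^2}\quad(r=2),\qquad N(\varepsilon,\eta)\sim\frac{2\sigma^2m\log m}{\varepsilon^2}\quad(r=\infty).$$

For $r=2$, the sequence (4.1) changes its distribution only once. Thus a single change already costs half as much as arbitrary changes. Part (b) shows that, even for $[0,1]$-valued kernels and a single change, no bound $P_n(\varepsilon)\le C\exp(-cn\varepsilon^2/m)$ can hold with absolute constants.

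*Remark 4.2.* We have not determined the exact logarithmic factor in (4.3), nor the leading constant of $N^*(\varepsilon,\eta)$.

## REFERENCES

Ai, J., Chen, Y., Kuželka, O. and Wang, Y. (2026) : Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551.

Berend, D. and Kontorovich, A. (2013) : On the concentration of the missing mass. *Electron. Commun. Probab.* **18**, no. 3.

Berk, R.H. (1966) : Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51-58.

Cai, L., Hu, Q. and Li, W. (2026) : Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692.

Chandra, T.K. and Ghosal, S. (1997) : On extensions of an inequality of Kolmogorov. *Calcutta Statist. Assoc. Bull.* **47**, Nos. 185-186.

Christofides, T.C. (1994) : A Kolmogorov inequality for U-statistics based on Bernoulli kernels. *Statist. Probab. Lett.* **21**, 357-362.

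Christofides, T.C. and Serfling, R.J. (1990) : Maximal inequalities and convergence results for generalized U-statistics. *J. Statist. Plann. Inference* **24**, 271-286.

Chugg, B., Wang, H. and Ramdas, A. (2023) : A unified recipe for deriving (time-uniform) PAC-Bayes bounds. arXiv:2302.03421.

Finner, H. (1992) : A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893-1901.

Giné, E., Latała, R. and Zinn, J. (2000) : Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13-38. Birkhäuser, Boston.

Giuliano Antonini, R., Kruglov, V.M. and Volodin, A. (2023) : Refined Kolmogorov inequalities for the binomial distribution. *Rend. Sem. Mat. Univ. Padova* **149**, 131-150.

Hoeffding, W. (1963) : Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Howard, S.R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020) : Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surv.* **17**, 257-317.

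Janson, S. (2004) : Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234-248.

Kearns, M. and Saul, L. (1998) : Large deviation methods for approximate probabilistic inference. In *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, 311-319.

Kolmogorov, A.N. (1963) : On tables of random numbers. *Sankhya, Ser. A* **25**, 369-376.

Manole, T. and Ramdas, A. (2023) : Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inform. Theory* **69**, 4641-4658.

Mavrikiou, P.M. (2008) : A Kolmogorov inequality for weighted U-statistics. *Statist. Probab. Lett.* **78**, 3294-3297.

Robbins, H. and Siegmund, D. (1971) : A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233-257. Academic Press, New York.

Wang, Y., Guo, Z.-C. and Ramon, J. (2017) : Learning from networked examples. *Proc. Mach. Learn. Res.* **76**, 641-666.

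Young, D.M., Seaman, J.W. and Marco, V.R. (1987) : A note on a Kolmogorov inequality. *Statist. Probab. Lett.* **5**, 217-218.
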